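# A Short Proof of Lossless Shape Representation by Distances: the Case of Generic Planar Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Boutin, Lee and Comer proved that an equally weighted mixture of $n$ spherical Gaussians in $\mathbb{R}^2$, with common variance $\sigma^2$ and generic means, is determined among such mixtures, up to a rigid motion, by the distribution of the squared distance between two independent samples. We give a simpler proof. A random rotation turns the noise into a non-vanishing factor of a characteristic function, so no moments, series or symmetric functions are needed. We also prove the planar case of the Boutin–Kemper theorem, which earlier proofs quote. Its invariant-theoretic step is replaced by an evaluation at one complex triangle with squared sides $1,0,0$.**

## I. INTRODUCTION

To search a collection of objects by shape, one needs a description that ignores position and labeling but still tells different shapes apart. For an object given by noisy landmarks in the plane, Boutin, Lee and Comer [1] proposed the distribution of the squared distance between two independent observations. They proved that it loses no information about shape when the $n$ landmarks are generic, equally likely to be observed, and blurred by spherical Gaussian noise of a common variance. Their proof first recovers the unlabeled distances between the landmarks. It then quotes a theorem of Boutin and Kemper [2], [3] to recover the landmarks. In this paper, we give short proofs of both steps. Beyond elementary algebra and probability, we use only the uniqueness theorem for characteristic functions.

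## II. THE NOISELESS CASE

Let $\mathcal E$ be the set of two-element subsets of $\{1,\dots,n\}$, which we call *edges*. A point-set $p=(p_1,\dots,p_n)$, with $p_j=(x_j,y_j)$, defines a function $\Delta(p)$ on $\mathcal E$ by

$$\Delta(p)_{jk}=(x_j-x_k)^2+(y_j-y_k)^2. \tag{1}$$

The multiset of its values is the *bag of distances* of $p$. The bag does not always determine the shape. For instance, the point-sets

$$(0,0),(4,0),(3,1),(3,-1)\quad\text{and}\quad(0,0),(4,0),(1,-1),(3,-1)$$

(from [1], with a sign corrected) both have the bag $\{2,2,4,10,10,16\}$, but the two shortest edges meet only in the first. Boutin and Kemper showed that such examples are exceptional.

*Theorem 1 ([2], [3]):* For every $n\ge1$, there is a non-zero real polynomial $f$ in $2n$ variables with the following property. If $p,\bar p\in(\mathbb R^2)^n$ have the same bag of distances and $f(p)\ne0$, then there are a permutation $\pi$, an orthogonal matrix $M$ and a vector $T$ such that

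$$\bar p_j=Mp_{\pi(j)}+T\quad\text{for } j=1,\dots,n.$$

We shall prove this for an explicit $f$. Given a function $D$ on $\mathcal E$, with the convention $D_{jj}=0$, and a quadruple $Q=(a,b,c,o)$ of distinct indices, put

$$g_Q(D)=\det\big(D_{jo}+D_{ko}-D_{jk}\big)_{j,k\in\{a,b,c\}}.$$

This is the classical Cayley–Menger determinant of four points. If $D=\Delta(p)$ with $p\in(\mathbb R^2)^n$, the matrix is twice the Gram matrix of the three plane vectors $p_j-p_o$. Hence

$$g_Q(\Delta(p))=0. \tag{2}$$

Call a permutation $\varphi$ of $\mathcal E$ a *relabeling* if it has the form $\{j,k\}\mapsto\{\pi(j),\pi(k)\}$ for a permutation $\pi$ of the indices. Our polynomial is

$$f(p)=\prod_{\varphi\text{ not a relabeling}}\ \sum_Q\, g_Q\big(\Delta(p)\circ\varphi\big)^2. \tag{3}$$

For $n\le3$, every $\varphi$ is a relabeling, and $f=1$.

The plan of testing permuted distances against (2) is due to Boutin and Kemper. So is the combinatorics in Claim 1 below; see [2, Lemma 1.4] and [3, Lemma 1.2]. The difficulty is to show that the test polynomial is not identically zero. Both papers do this by using the second fundamental theorem of invariant theory to describe all relations among distances, and then determining which monomials occur in them [2, Proposition 1.2 and Lemma 1.3]. Claim 2 replaces both ingredients by one substitution of complex coordinates. Complex configurations are themselves a standard tool in rigidity theory; see, for example, [4].

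## III. EXTENSION TO GAUSSIAN MIXTURES

Given $\sigma>0$ and means $\mu_1,\dots,\mu_n\in\mathbb R^2$, consider the *point-set density*

$$\rho(x)=\frac1n\sum_{j=1}^n\frac1{2\pi\sigma^2}\,e^{-\|x-\mu_j\|^2/(2\sigma^2)}.$$

Its *distribution of distances* is the law of $\|\mathbf p_1-\mathbf p_2\|^2$, where $\mathbf p_1,\mathbf p_2$ are independent samples from $\rho$. Fix any polynomial $f$ with the property in Theorem 1, whether (3) or one from [2], [3]. We call $\rho$ *generic* if $f(\mu_1,\dots,\mu_n)\neq0$. The following is the main theorem of [1], where both densities are assumed generic.

*Theorem 2:* Let $\rho$ and $\bar\rho$ be point-set densities on $\mathbb R^2$ with the same $n$ and $\sigma$, and suppose that $\rho$ is generic. They have the same distribution of distances if and only if

$$\rho(x)=\bar\rho(Mx+T)\quad\text{for all }x\in\mathbb R^2,$$

for some orthogonal matrix $M$ and some vector $T$.

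The proof in [1] computes the moment generating function of the squared distance and expands it in a double series. It then extracts the power sums of the squared distances between the means, and applies the Newton–Girard formulas. Santos-Villalobos and Boutin [5] developed the result into a comparison method. The shortest earlier proof we know is that of Boutin, King and Walther [6, Theorem 3.1], who also treat higher dimensions. They streamline the expansion, but keep the generating function, the series and the recovery from power sums. Both [1] and [6] end by quoting the Boutin–Kemper theorem.

Claim 3 replaces all of these computations by the cancellation of one factor. Its two ingredients are classical. Averaging a Fourier transform over orientations underlies Debye's scattering formula [7], and transform arguments for identifying mixtures go back at least to Teicher [8].

## IV. A TEST CASE

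The following example shows the idea behind Claim 2; it is not used in the proofs. Let $n=4$, and let $\varphi$ exchange the edges $\{1,3\}$ and $\{3,4\}$. Take

$$p_1=(0,0),\qquad p_2=p_3=(1,0),\qquad p_4=(\tfrac12,t).$$

These points lie on an isosceles triangle with squared sides $1,s,s$, where $s=\frac14+t^2$. Expanding the determinant gives

$$g_{(1,2,3,4)}(\Delta(p)\circ\varphi)=-2(s-1)^2(s+2).$$

To see that this polynomial is non-zero, we need not expand it: its value at $s=0$ is enough. No real triangle has $s=0$, but a polynomial may be evaluated at $t=\mathrm i/2$, where $\mathrm i^2=-1$. There, only two of the six squared distances are non-zero, and the determinant is visibly $-4$. The same complex triangle works for every $n\ge4$ and every $\varphi$ that is not a relabeling.

## V. PROOF OF THEOREM 1

The *star* $S_v$ is the set of the $n-1$ edges containing $v$. In Claims 1 and 2, $\varphi$ is a permutation of $\mathcal E$ that is not a relabeling, so $n\ge4$.

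*Claim 1:* There is a set $F\subset\mathcal E$, consisting of two disjoint edges or of the three edges of a triangle, such that $\varphi(F)$ lies in a star.

*Proof:* Suppose that, for every $v$, the edges of $\varphi^{-1}(S_v)$ have a common vertex $\pi(v)$. By counting, $\varphi^{-1}(S_v)=S_{\pi(v)}$, and so $\pi$ is injective. Since $\{u,v\}$ is the only edge in $S_u\cap S_v$, we get $\varphi^{-1}(\{u,v\})=\{\pi(u),\pi(v)\}$. This makes $\varphi$ a relabeling, a contradiction.

Hence, for some $v$, the edges of $\varphi^{-1}(S_v)$ have no common vertex. If two of them are disjoint, we are done. Otherwise, they include two edges $\{a,b\}$, $\{a,c\}$ and an edge avoiding $a$. The last edge meets the other two, so it is $\{b,c\}$. ∎

*Claim 2:* For some $Q$, the polynomial $p\mapsto g_Q(\Delta(p)\circ\varphi)$ is non-zero.

*Proof:* Take $F$ as in Claim 1, with $\varphi(F)\subset S_v$. Set $p_v=(0,0)$ and, for $j\ne v$,

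$$p_j=\begin{cases}(1,0)&\text{if }\{v,j\}\in\varphi(F),\\[2pt] (\tfrac12,\tfrac{\mathrm i}2)&\text{otherwise.}\end{cases}$$

By (1), the point $(\frac12,\frac{\mathrm i}2)$ is at squared distance $0$ from both $(0,0)$ and $(1,0)$. Thus $\Delta(p)$ is the indicator function of $\varphi(F)$, and $\Delta(p)\circ\varphi$ is the indicator function $1_F$.

Choose $Q=(a,b,c,o)$ so that $F$ is either the pair $\{a,b\},\{c,o\}$ or the triangle on $a,b,c$. Then $g_Q(1_F)$ is, respectively,

$$\det\begin{pmatrix}0&-1&1\\-1&0&1\\1&1&2\end{pmatrix}=-4\qquad\text{or}\qquad\det\begin{pmatrix}0&-1&-1\\-1&0&-1\\-1&-1&0\end{pmatrix}=-2.$$

A polynomial that takes a non-zero value at a complex point is non-zero. ∎

Each factor in (3) is a sum of squares of real polynomials, which by Claim 2 are not all zero. Hence $f$ is a non-zero polynomial.

Now let $p,\bar p\in(\mathbb R^2)^n$ have the same bag of distances, with $f(p)\ne0$. Then $\Delta(\bar p)=\Delta(p)\circ\varphi$ for some permutation $\varphi$ of $\mathcal E$. By (2) applied to $\bar p$, every $g_Q(\Delta(p)\circ\varphi)$ vanishes. Since $f(p)\ne0$, the permutation $\varphi$ must be a relabeling, induced by some $\pi$.

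The vectors $u_j=p_{\pi(j)}-p_{\pi(1)}$ and $\bar u_j=\bar p_j-\bar p_1$ then have the same Gram matrix, by polarization. So $u_j\mapsto\bar u_j$ defines a linear isometry between their spans, which extends to an orthogonal matrix $M$. Taking $T=\bar p_1-Mp_{\pi(1)}$ proves Theorem 1.

## VI. PROOF OF THEOREM 2

We use the uniqueness theorem [9, Section 29]: the law of a random vector $\mathbf w$ is determined by its characteristic function $\xi\mapsto E\,e^{\mathrm i\langle\xi,\mathbf w\rangle}$.

*Claim 3:* For given $n$ and $\sigma$, the distribution of distances of any point-set density determines the bag of distances of its means.

*Proof:* We may write $\mathbf p_1-\mathbf p_2=\mathbf v+\mathbf z$. Here $\mathbf v=\mu_J-\mu_K$ for independent uniform indices $J,K$, and $\mathbf z\sim N(0,2\sigma^2I)$ is independent of $\mathbf v$. Let $R$ be a uniformly random rotation about the origin, independent of $(\mathbf v,\mathbf z)$. Given $R$ and $\mathbf v$, the vector $R\mathbf z$ still has law $N(0,2\sigma^2I)$. Therefore

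$$E\,e^{\mathrm i\langle\xi,R(\mathbf v+\mathbf z)\rangle}=e^{-\sigma^2\|\xi\|^2}\,E\,e^{\mathrm i\langle\xi,R\mathbf v\rangle}. \tag{4}$$

Given $\mathbf v+\mathbf z$, the vector $R(\mathbf v+\mathbf z)$ is uniform on the circle of radius $\|\mathbf p_1-\mathbf p_2\|$ about the origin. So the distribution of distances determines the left side of (4). Dividing by the Gaussian factor, it determines the law of $R\mathbf v$, and hence that of $\|R\mathbf v\|^2=\|\mu_J-\mu_K\|^2$.

This law gives each number $t$ the mass $n^{-2}\,\#\{(j,k):\|\mu_j-\mu_k\|^2=t\}$. Discarding the $n$ pairs with $j=k$ and halving the counts yields the bag. ∎

Suppose that $\rho$ and $\bar\rho$ have the same distribution of distances. By Claim 3, their means have the same bag of distances. Since $\rho$ is generic, $\bar\mu_j=M\mu_{\pi(j)}+T$ for a permutation $\pi$, an orthogonal matrix $M$ and a vector $T$. Substituting into the formula for $\bar\rho$ gives $\bar\rho(Mx+T)=\rho(x)$.

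Conversely, if $\bar\rho(Mx+T)=\rho(x)$, then $x\mapsto Mx+T$ carries independent samples of $\rho$ to independent samples of $\bar\rho$ and preserves their distance. This proves Theorem 2.

## REFERENCES

Statement numbers in [2] and [3] refer to the arXiv versions.

[1] M. Boutin, K. Lee, and M. Comer, "Lossless shape representation using invariant statistics: the case of point-sets," in *Proc. Asilomar Conf. on Signals, Systems and Computers*, 2006.

[2] M. Boutin and G. Kemper, "On reconstructing $n$-point configurations from the distribution of distances or areas," *Adv. Appl. Math.*, vol. 32, pp. 709–735, 2004. arXiv:math/0304192.

[3] M. Boutin and G. Kemper, "Which point configurations are determined by the distribution of their pairwise distances?" *Int. J. Comput. Geom. Appl.*, vol. 17, 2007. arXiv:math/0311004.

[4] D. Garamvölgyi, S. J. Gortler, and T. Jordán, "Globally rigid graphs are fully reconstructible," arXiv:2105.04363, 2021.

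[5] H. J. Santos-Villalobos and M. Boutin, "Computationally efficient method to compare the shape of planar Gaussian mixtures from point samples," *J. Electron. Imaging*, vol. 21, no. 2, 023023, 2012.

[6] M. Boutin, K. King, and U. Walther, "The shape of a Gaussian mixture is characterized by the probability density of the distance between two samples," arXiv:2111.10834, 2021.

[7] P. Debye, "Zerstreuung von Röntgenstrahlen," *Ann. Phys.*, vol. 351, pp. 809–823, 1915.

[8] H. Teicher, "Identifiability of mixtures," *Ann. Math. Statist.*, vol. 32, pp. 244–248, 1961.

[9] P. Billingsley, *Probability and Measure*, 3rd ed. Wiley, 1995.
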